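# The Price of Link Capacity: Sharp Age of Information Bounds for Updates of Known Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a source that sends status updates over $k$ identical links and learns the size of each update when it arrives. We ask how much the age of information (AoI) suffers from having $k$ links instead of infinitely many. We first take Bernoulli or Poisson arrivals with independent, identically distributed sizes, and prove that the worst-case ratio of average ages is exactly $1+1/(2k)$. One online policy meets this bound for every arrival rate and every size distribution. It has no buffer and uses no statistics. No policy has a smaller worst-case ratio, even with an unlimited buffer and knowledge of the future. We then allow arbitrary arrival times and sizes. The same policy stays within a factor $1+2/k$ of the infinite-link system in average age, with a corresponding guarantee for every nondecreasing convex penalty. It stays within a factor $1+1/k$ in maximum age, which is again optimal. For a single link, this lowers the best competitive ratio known to us for the average age from $4$ to $3$.

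## I. Introduction

A monitor that tracks a remote object needs information that is recent. The Age of Information (AoI) [1] measures this by the time elapsed since the freshest delivered update was generated. When updates are large compared with the link rate, new ones arrive while earlier ones are still being sent, and the source must give some of them up. A basic question is how much freshness this capacity constraint has to cost.

Without the constraint, every update is transmitted on arrival. This infinite-server system is analyzed in [2] for exponential service and in [4] for general service. Finitely many exponential servers are studied in [3]. In [5], preemptive last-generated-first-served scheduling is shown to be optimal for exponential service times, and its non-preemptive version is shown to be within an additive gap of optimal for New-Better-than-Used service times. Preemption rules for other distributions are optimized in [6]–[9]. In these works, the scheduler does not know a service time in advance.

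Wang, Feng and Yang [10] study a bufferless link with Bernoulli arrivals whose sizes are revealed on arrival. They prove threshold properties of the optimal skip-or-switch decisions and compute the thresholds by value iteration. They also observe numerically that, for equal sizes, never switching is almost optimal. Simulations in [11] likewise find that simple size-based rules perform well. The closest guarantee we know is due to Saurav and Vaze [12]. For one buffered link with arbitrary arrivals and sizes, their policy SRPT$^+$ is within a factor $4$ of the offline optimum.

In this paper, we extend the model of [10] to $k$ identical links and compare it with the infinite-link system, whose age is a lower bound for every policy. We introduce a bufferless online policy, the *paced policy*, and analyze it in two scenarios.

1) *Random updates.* For Bernoulli or Poisson arrivals with i.i.d. sizes, its average age is at most $1+1/(2k)$ times that of the infinite-link system (Theorem 1). There is no condition on the load, and the mean size may be infinite. For every $k$, no policy achieves a smaller worst-case factor (Theorem 3). Thus one link is always within 50% of unlimited capacity, and five links are always within 10%.

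2) *Arbitrary updates.* On every input and every horizon, the factor is at most $1+2/k$ for the average age and $1+1/k$ for the maximum age (Theorem 2). The first excess has the optimal order in $k$, and the second is exactly optimal.

Section II gives the model, and Section III defines the policy. Sections IV and V treat the two scenarios. Section VI proves the converse and examines the assumptions, and Section VII concludes. The longer proofs are in the appendices.

## II. System Model and Problem Formulation

Updates arrive at distinct positive times, finitely many in any bounded interval. An update arriving at time $a$ has time stamp $a$ and a size $b>0$, which is its required transmission time and is revealed at time $a$. We call $a+b$ its *due time*.

There are $k\ge1$ identical links. A link carries at most one update at a time, and an update uses at most one link at a time. Hence no update is delivered before its due time. A link that becomes free at time $t$ can accept an arrival at $t$.

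Under a policy $\pi$, the age is $\delta_\pi(t)=t-y(t)$. Here $y(t)$ is the largest time stamp delivered by time $t$, and $y(t)=0$ before the first delivery. The average age is
$$J_\pi=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\delta_\pi(t)\,dt .$$

Let $\Pi_k$ be the set of all policies on $k$ links. Such a policy may store updates, resume interrupted transmissions on any link, and know the whole input in advance. Let $\delta_\infty$ and $J_\infty$ refer to the infinite-link system, which delivers every update at its due time. Then $\delta_\infty(t)\le\delta_\pi(t)$ for all $\pi\in\Pi_k$.

An update is *informative* [2] if every later arrival has a strictly later due time. Let $u(s)$ be the first informative update arriving at or after $s$. Its due time $\phi(s)$ is the smallest due time among all arrivals at or after $s$, with $\phi(s)=\infty$ if there are none. Put $D(s)=\phi(s)-s$. This quantity also appears in [4] and in [12, Lemma 5]. For $x\ge0$, the definitions give
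$$\delta_\infty(t)>x\iff t>x\ \text{ and }\ D(t-x)>x. \tag{1}$$

We use two random models. In both, the sizes are i.i.d. with distribution function $F$ and are independent of the arrival times.

**Bernoulli model.** An update arrives at each positive integer time independently with probability $p\in(0,1]$, and sizes are positive integers. For integer $s\ge1$, $D(s)$ is distributed as a variable $X$ with
$$G(x):=\mathbb P[X>x]=\prod_{y=1}^{x}(1-q_y),\qquad q_y:=pF(y),\qquad x=0,1,\ldots \tag{2}$$
For $k=1$ and bounded sizes, this is the input model of [10].

**Poisson model.** Arrivals form a Poisson process of rate $\lambda>0$, and $F$ is any distribution on $(0,\infty)$. Now $D(s)$ is distributed as $X$ with $\mathbb P[X>x]=\exp(-\lambda\int_0^xF(y)\,dy)$.

In both models the tail of $X$ decays at least exponentially. Write $\mu=\mathbb E[X]$. By (1), $J_\infty=\mu$ in the Poisson model. In the Bernoulli model $J_\infty=\mu+\frac12$, where the extra half comes from the growth of the age within a slot.

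Our objective is to determine the *price of link capacity*, the supremum of $\inf_{\pi\in\Pi_k}J_\pi/J_\infty$ over all arrival rates and size distributions.

## III. The Paced Policy

The source keeps a list of the updates in transmission, in order of arrival. Each entry carries a time called its *gate*, and leaves the list when it is delivered.

**Definition 1 (Paced Policy).** When an update with due time $e$ arrives at time $a$, the source takes three steps.

1. It drops every listed update whose due time is at least $e$.
2. If the list is nonempty and $a$ is earlier than the gate of its last entry, it skips the new update.
3. Otherwise it appends the new update and starts transmitting it. If the listed due times are now $d_1<\dots<d_m=e$, the gate of the new update is
$$a+\max_{1\le i\le m}\frac{d_i-a}{k-m+i}.$$

**Remark.** The gate spreads the available links evenly over the time until a busy link is released. It can therefore skip an update while some links are idle. The formula is in the spirit of the Optimal Available rule for speed scaling [13].

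For $k=1$, a busy source switches exactly when the new size is at most the remaining transmission time. This is the preemption rule of SRPT$^+$ [12] and the sufficient condition for switching in [10, Theorem 3(b)]. With equal sizes it is the Always Skip policy of [10].

From now on, $\delta$ and $J$ refer to the paced policy. Let $g_n$, $e_n$ and $b_n=e_n-g_n$ be the arrival time, due time and size of its $n$th delivered update.

**Lemma 1.** *The list never has more than $k$ entries. The $n$th delivered update is $u(s_n)$, where $s_1=0$ and*
$$s_{n+1}=g_n+w_n,\qquad w_n=\max_{\max(1,\,n-k+1)\le j\le n}\frac{e_j-g_n}{k-n+j}. \tag{3}$$

*Proof.* Suppose that the list has never exceeded $k$ entries, and has exactly $k$ after Step 1. Its last entry was then admitted in position $k$, behind the same first entry. The gate of that last entry is at least the first due time, which exceeds $a$. So the new update is skipped.

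By Step 1, an admitted update is delivered if and only if it is informative. Now let an informative update $v$ arrive, and consider an entry that survives Step 1. No arrival so far has made it obsolete. No later arrival can do so either, since later arrivals are due after $v$. Thus the list consists exactly of the admitted informative updates that are still undelivered.

Suppose that $n$ informative updates were admitted before $v$. If $n=0$, then $v$ is admitted. Otherwise, the previous paragraph applied to the $n$th one shows that its gate is $s_{n+1}$. Indeed, the terms of (3) with $e_j\le g_n$ are nonpositive and do not affect the maximum. Also $s_{n+1}\le e_n$. So, whether or not the list is empty, $v$ is admitted exactly when it arrives at or after $s_{n+1}$. ∎

Put $Z_n=kw_n$, and let $j(n)$ be the largest maximizer in (3).

**Lemma 2.** *For $j=j(n)$:*

(a) *$b_n\le Z_n$ and $s_{n+1}\le e_j\le e_n$;*

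(b) *$Z_i\ge Z_n$ for $j\le i\le n$;*

(c) *$Z_n\le b_j-\sum_{i=j+1}^n(g_i-s_i)$.*

*Proof.* Part (a) follows directly from (3). For $j\le i\le n$, put $v_i=(e_j-g_i)/(k-i+j)$. Then $v_j=b_j/k$, $v_n=w_n$, and $v_i\le w_i$. For $i<n$,
$$e_j-g_{i+1}=(k-i+j)v_i-w_i-(g_{i+1}-s_{i+1})\le(k-i-1+j)v_i-(g_{i+1}-s_{i+1}).$$
Since $1\le k-i-1+j\le k$, this gives $v_{i+1}\le v_i-(g_{i+1}-s_{i+1})/k$. Summing over $i$ proves (c). Moreover $w_i\ge v_i\ge v_n=w_n$, which proves (b). ∎

## IV. Updates with Random Arrivals and Sizes

We work in the Bernoulli model and obtain the Poisson model as a limit.

### A. Structure of the Infinite-Link System

Take $X=D(1)$, and let $B$ be the size of $u(1)$. For integers $y$ with $G(y)>0$, define
$$\rho(y)=\mathbb E[X\mid X>y],\qquad c_y=\mathbb P[B\le y\mid X>y].$$
Set $c_y=0$ if $G(y)=0$. The next identity holds for every size distribution, and is the reason our bound does not depend on $F$.

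**Lemma 3.** *If $y\ge1$ and $G(y)>0$, then $\rho(y)-\rho(y-1)=c_y$. In particular, $\rho$ is nondecreasing.*

*Proof.* Let $\beta_a$ be the size arriving at time $a$, with $\beta_a=\infty$ if nothing arrives. Fix $x>y$. The event $\{X\ge x\}\setminus\{X=x,\,B\le y\}$ says that $\beta_{1+x-i}>i$ for $1\le i\le y$, and that $\beta_{1+x-i}>i-1$ for $y<i\le x$. By independence and (2), its probability is $G(x-1)(1-q_y)$. Hence
$$\mathbb P[X=x,\,B\le y]=q_y\,G(x-1).$$
Sum over $x>y$ and use $\sum_{x\ge y}G(x)=G(y)(\rho(y)-y)$. This gives $c_y=q_y(\rho(y)-y)$. On the other hand, (2) gives $\rho(y-1)=q_y\,y+(1-q_y)\rho(y)$, so $\rho(y)-\rho(y-1)$ has the same value. ∎

### B. The Average Age

Let $\sigma_1=1$, and let $\sigma_n=\lceil s_n\rceil$ for $n\ge2$. The $n$th delivered update is then $u(\sigma_n)$. Define
$$Y_n=e_n-\sigma_n,\qquad W_n=\sigma_{n+1}-g_n=\lceil w_n\rceil,\qquad r_n=e_n-\sigma_{n+1}=b_n-W_n,$$
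and set $r_0=0$. By Lemma 2(a), $0\le r_n\le b_n-1$. Let $I_n=\{g_n+1,\dots,\sigma_{n+1}\}$, a block of $W_n$ slots.

We reveal the input in order of due times rather than arrival times. Let $\mathcal G_t$ be generated by the updates due by time $t$. Whether an update is informative is known at its due time. By Lemma 1, $e_n$ is therefore a stopping time, and the first $n$ deliveries and their gates are measurable with respect to $\mathcal F_n:=\mathcal G_{e_n}$. Let $\mathcal F_0$ be trivial.

**Lemma 4.** *Given $\mathcal F_n$, the variable $D(s)$ for $s\in I_n$ has the law of $X$ conditioned on $X>e_n-s$. For every $n\ge0$, given $\mathcal F_n$, the pair $(Y_{n+1},b_{n+1})$ has the law of $(X,B)$ conditioned on $X>r_n$.*

*Proof.* The case $n=0$ holds because $X\ge1$. For $n\ge1$, fix an atom of $\mathcal G_t$ on which $e_n=t$, and take $s\in I_n$. Since the $n$th delivered update is informative, the only information this atom gives about $(\beta_a)_{a\ge s}$ is that $a+\beta_a>t$ for all $a\ge s$. This is exactly the event $D(s)>t-s$. The $\beta_a$ are i.i.d., so both claims follow, the second with $s=\sigma_{n+1}$. ∎

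Fix an integer $T\ge1$, and let $N=\min\{n:g_n\ge T\}$. Then $N\le T$ and $\{N\ge n\}\in\mathcal F_{n-1}$.

**Lemma 5.** *In the Bernoulli model,*
$$\mathbb E\sum_{n=1}^NW_nZ_n\ \le\ \mathbb E\sum_{s=1}^{\sigma_{N+1}}D(s)\ \le\ \mu T+9\,\mathbb E[X^2].$$

Lemma 5 is the central estimate, and is proved in Appendix A. The difficulty is that one large update can lengthen up to $k$ consecutive gaps $w_n$, even after the sizes have become small. The proof charges this effect to decreases in size. Lemma 3 then pays for these decreases using slots in which the policy loses nothing.

**Theorem 1.** *In the Bernoulli and Poisson models, for every $k\ge1$, every arrival rate and every size distribution, the paced policy satisfies*
$$J\ \le\ J_\infty+\frac{\mu}{2k}\ \le\ \Big(1+\frac1{2k}\Big)J_\infty .$$

Appendix B contains the proof. Since $J_\infty\le J_\pi$ for every $\pi\in\Pi_k$, the theorem places the optimal age within a factor $1+1/(2k)$ of an explicit series or integral. It also shows that buffering, resuming transmissions, knowing the statistics and knowing the future can together improve on the paced policy by at most this factor.

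## V. Updates with Arbitrary Arrivals and Sizes

We now remove all probabilistic assumptions. The policy is unchanged.

**Theorem 2.** *For every input, every $T>0$ and every nondecreasing convex $f:[0,\infty)\to\mathbb R$, the paced policy satisfies*
$$\int_0^Tf(\delta(t))\,dt\ \le\ \int_0^Tf\Big(\Big(1+\frac2k\Big)\delta_\infty(t)\Big)dt, \tag{4}$$
$$\sup_{t<T}\delta(t)\ \le\ \Big(1+\frac1k\Big)\sup_{t<T}\delta_\infty(t). \tag{5}$$

Appendix C contains the proof. By (4), every $L^\alpha$ norm of the age, $\alpha\ge1$, is within a factor $1+2/k$ of that of any schedule on any number of links.

For $k=1$ and $f(x)=x$, the competitive ratio is at most $3$, compared with $4$ in [12], and no buffer is needed. The model of [12] also permits updates of size zero. Such an update empties the list and resets both ages to zero, so Theorem 2 applies between consecutive ones.

## VI. Tightness and Examples

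### A. The Converse

**Theorem 3.** *For every $k\ge1$, in each of the Bernoulli and Poisson models,*
$$\sup\ \inf_{\pi\in\Pi_k}\frac{J_\pi}{J_\infty}=1+\frac1{2k},$$
*where the supremum is over arrival rates and size distributions. Moreover, no policy in $\Pi_k$ satisfies (5) on all inputs and horizons with a smaller constant.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound we use the standard throughput and convexity argument; see, for example, [14].

Let all sizes equal $d$. Any policy in $\Pi_k$ makes at most $kT/d$ deliveries by time $T$. They divide $[d,T]$ into at most $M=kT/d+1$ intervals. On each interval the age starts at $d$ or more and grows at unit rate. By Cauchy–Schwarz and by considering the longest interval,
$$\int_d^T\delta_\pi(t)\,dt\ge d(T-d)+\frac{(T-d)^2}{2M},\qquad \sup_{t<T}\delta_\pi(t)\ge d+\frac{T-d}{M}.$$
Thus $J_\pi\ge d+d/(2k)$ and $\sup_t\delta_\pi(t)\ge d+d/k$.

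For Bernoulli arrivals with $p=1$, we have $J_\infty=d+\frac12$ and $\sup_t\delta_\infty(t)=d+1$. For Poisson arrivals, $J_\infty=d+1/\lambda$. Let $d\to\infty$. ∎

Consequently, $\lceil1/(2\varepsilon)\rceil$ is the exact number of links needed to guarantee $J_\pi\le(1+\varepsilon)J_\infty$ for all rates and size distributions.

### B. The Role of the Assumptions

**Example 1 (sizes must be known).** Suppose an online policy learns a size only when the transmission finishes. Let $p=1$ and $d\ge2$. Let the size be $d$ with probability $1/d$, and $d^2$ otherwise. Using only the small updates shows that $J_\infty\le2d$.

By time $T$, at most $kT/d^2$ large updates are delivered, and at most $kT/d$ updates receive $d$ units of service. Whether a given update receives that much service by time $T$ is independent of its own size. So the number $M$ of deliveries satisfies $\mathbb E[M]\le2kT/d^2$.

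Since $\int_0^T\delta_\pi\ge T^2/(2(M+1))$, Jensen's inequality gives $J_\pi\ge d^2/(4k)$. Hence $J_\pi/J_\infty\ge d/(8k)$, which is unbounded for every fixed $k$.

**Example 2 (Theorem 1 does not extend to arbitrary inputs).** Let $k=1$, $\omega=3\pi/2$ and $h(v)=v+\varepsilon\sin\omega v$, with $\varepsilon>0$ small. For $v\in\{\eta,2\eta,\dots\}$, let update $v$ arrive at $h(v)$ and be due at $h(v+1)$. As $\eta\to0$, $J_\infty$ tends to the mean of $(h(v+1)-h(v))\,h'(v+1)$, which equals $1-3\pi\varepsilon^2/4$.

In any bufferless schedule, even an offline one, consecutive deliveries $v,v'$ satisfy $v'\ge v+1$. Between them, the integral of the age minus $3/2$ is
$$C(v,v')=\int_{h(v+1)}^{h(v'+1)}\big(t-h(v)-\tfrac32\big)\,dt.$$
Expanding shows that $C(v,v+1)$ equals $\varepsilon^2/2$ plus sinusoids of frequencies $\omega$ and $2\omega$, with $O(\varepsilon)$ coefficients. Neither frequency is a multiple of $2\pi$. So there is a combination $H$ of such sinusoids, with $O(\varepsilon)$ coefficients, for which
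$$C(v,v+1)+H(v+1)-H(v)=\varepsilon^2/2.$$
For $v'\ge v+1$, the derivative of $C(v,v')+H(v')$ in $v'$ is at least $\frac12-O(\varepsilon)>0$. Therefore $C(v,v')\ge H(v)-H(v')$.

These bounds telescope, and the first and last incomplete intervals each contribute at least $-9/8$. Every bufferless schedule thus has $J_\pi\ge\frac32>\frac32J_\infty$ when $\eta$ is small.

## VII. Conclusions

For Bernoulli or Poisson arrivals with known i.i.d. sizes, having only $k$ identical links costs a factor of exactly $1+1/(2k)$ in average age in the worst case. A bufferless policy that uses no statistics attains this factor. On arbitrary inputs, the same policy attains the optimal factor $1+1/k$ for the maximum age and the factor $1+2/k$ for the average age.

The policy is optimal in this worst-case sense, and need not be optimal for each individual size distribution. The best online factor for the average age on arbitrary inputs remains open. It lies between $1+1/(2k)$ and $1+2/k$.

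## Appendix A: Proof of Lemma 5

*Step 1: the boundary term.* Let $T_1=\phi(T)$, $T_2=\phi(T_1)$ and $T_3=\phi(T_2)$. The event $\phi(s)=t$ depends only on arrivals before $t$. Hence $T_3-T$ is a sum of three independent copies of $X$.

If $N>1$, then $\sigma_N\le e_{N-1}=\phi(g_{N-1})\le T_1$. If $N=1$, then $\sigma_N=1\le T_1$. It follows that $\sigma_{N+1}\le e_N\le T_2$ and $e_{N+1}\le T_3$. Therefore
$$\sum_{s=T+1}^{\sigma_{N+1}}D(s)\le(T_3-T)^2,$$
which proves the second inequality of the lemma. All the sums below are bounded by polynomials in $T_3$, so they are integrable.

*Step 2: a sample-path bound.* We have $g_i-s_i\ge g_i-\sigma_i=Y_i-b_i$. So Lemma 2(c) gives
$$Z_n-Y_{n+1}\le\sum_{i=j(n)}^n(b_i-Y_{i+1})\le\sum_{i=j(n)}^n(b_i-Y_{i+1})^+ .$$
Fix $i$. If $j(n)\le i\le n$, then $\sigma_{n+1}\le e_{j(n)}\le e_i$, and so $I_n\subset(g_i,e_i]$. The blocks are disjoint, so the sum of $W_n$ over all such $n$ is at most $b_i$. Multiplying the last display by $W_n$ and summing over $n$, we get
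$$\sum_{n=1}^NW_nZ_n\le\sum_{n=1}^N\Big[W_nY_{n+1}+b_n(b_n-Y_{n+1})^+\Big]. \tag{6}$$

*Step 3: conditioning on $\mathcal F_n$.* Write $b=b_n$ and $r=r_n$. By Lemma 4, $Y_{n+1}$ has conditional mean $\rho(r)$. Conditioned further on $Y_{n+1}\ge b$, its mean is $\rho(b-1)$, which is at least $b$. Hence $\mathbb E[\max(Y_{n+1},b)\mid\mathcal F_n]\le\rho(b-1)$, and Lemma 3 gives
$$\mathbb E[(b-Y_{n+1})^+\mid\mathcal F_n]\le\rho(b-1)-\rho(r)=\sum_{y=r+1}^{b-1}c_y .$$
Lemmas 3 and 4 also give
$$\mathbb E\Big[\sum_{s\in I_n}D(s)\,\Big|\,\mathcal F_n\Big]=\sum_{x=r}^{b-1}\rho(x)=W_n\rho(r)+\sum_{y=r+1}^{b-1}(b-y)c_y .$$
Define $\Psi(x)=\sum_{y=1}^xy\,c_y$. Combining the last two displays,
$$\mathbb E\big[W_nY_{n+1}+b_n(b_n-Y_{n+1})^+\,\big|\,\mathcal F_n\big]\le\mathbb E\Big[\sum_{s\in I_n}D(s)\,\Big|\,\mathcal F_n\Big]+\Psi(b_n-1)-\Psi(r_n). \tag{7}$$

*Step 4: paying for $\Psi$.* Since $\Psi(r_0)=0\le\Psi(r_N)$,
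$$\sum_{n=1}^N\big[\Psi(b_n-1)-\Psi(r_n)\big]\le\sum_{n=1}^N\big[\Psi(b_n-1)-\Psi(r_{n-1})\big]. \tag{8}$$
Use $b_n\le Y_n$, and then Lemma 4 and the definition of $c_y$:
$$\begin{aligned}
\mathbb E[\Psi(b_n-1)-\Psi(r_{n-1})\mid\mathcal F_{n-1}]
&\le\sum_{y>r_{n-1}}y\,c_y\,\mathbb P[Y_n>y\mid\mathcal F_{n-1}]\\
&=\sum_{y>r_{n-1}}y\,\mathbb P[b_n\le y<Y_n\mid\mathcal F_{n-1}]\\
&\le\mathbb E\Big[\sum_{s=\sigma_n+1}^{g_n}D(s)\,\Big|\,\mathcal F_{n-1}\Big].
\end{aligned} \tag{9}$$
The last step holds because, for $\sigma_n<s\le g_n$, the values $D(s)=e_n-s$ are exactly $b_n,\dots,Y_n-1$.

Multiply (7) and (9) by $\mathbf 1_{\{N\ge n\}}$, take expectations and sum over $n$. Together with (6) and (8), this gives
$$\mathbb E\sum_{n=1}^NW_nZ_n\le\mathbb E\sum_{n=1}^N\ \sum_{s=\sigma_n+1}^{\sigma_{n+1}}D(s)\le\mathbb E\sum_{s=1}^{\sigma_{N+1}}D(s).\qquad∎$$

## Appendix B: Proof of Theorem 1

*Bernoulli model.* Set $g_0=0$, and let $\hat D(s)=e_n-s$ for $g_{n-1}<s\le g_n$. This is the time from $s$ until the policy delivers an update stamped $s$ or later. At an integer time $t$, the age $\delta(t)$ counts the integers $s\ge1$ with $s\le t<s+\hat D(s)$. Hence
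$$\sum_{t=1}^T\delta(t)\le\sum_{s=1}^T\hat D(s).$$

We always have $\hat D(s)\ge D(s)$, with equality outside the blocks $I_n$. For $s\in I_n$, we have $\hat D(s)=\sigma_{n+1}-s+Y_{n+1}$. Lemma 4 and the monotonicity of $\rho$ give
$$\mathbb E[\hat D(s)-D(s)\mid\mathcal F_n]=\sigma_{n+1}-s+\rho(r_n)-\rho(e_n-s)\le\sigma_{n+1}-s .$$
Summed over $I_n$, the right side equals $W_n(W_n-1)/2$. This is at most $W_nZ_n/(2k)$, because $W_n-1<w_n$.

Only blocks with $n\le N$ can meet $\{1,\dots,T\}$. Apply Lemma 5 and add $\frac12$ for each slot to obtain
$$\mathbb E\int_0^T\delta(t)\,dt\le\Big(\mu+\frac12\Big)T+\frac{\mu T+9\,\mathbb E[X^2]}{2k}. \tag{10}$$
Divide by $T$ and let $T\to\infty$.

*Poisson model.* Fix $T$, and let $h=T/M$ for an integer $M$. Round all arrival times and sizes up to multiples of $h$, and keep only a smallest update in each slot. The result is a Bernoulli input with slot length $h$. In the original time units, its variable $X_h$ satisfies $X_h\le D(0)+h$, where $D(0)$ refers to the Poisson input. Let $\delta^h$ be the age under the paced policy on the rounded input. By (10),
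$$\mathbb E\int_0^T\delta^h(t)\,dt\le\Big(\mu+\frac{3h}2\Big)T+\frac{(\mu+h)T+9\,\mathbb E[(X+h)^2]}{2k}.$$

Almost surely there are finitely many arrivals in $[0,T]$, and they occupy distinct slots once $h$ is small. The policy compares a new arrival time or due time only with earlier due times and gates. Given the earlier updates and the new size, the new arrival time has a density. So almost surely none of these comparisons is a tie.

Gates are continuous functions of the listed data. By induction over the arrivals, the policy therefore makes the same decisions on the rounded and original inputs for all small $h$. Thus $\int_0^T\delta^h\to\int_0^T\delta$ almost surely. Fatou's lemma gives
$$\mathbb E\int_0^T\delta(t)\,dt\le\mu T+\frac{\mu T+9\,\mathbb E[X^2]}{2k},$$
and the theorem follows. ∎

## Appendix C: Proof of Theorem 2

In this appendix, let $N$ be the number of deliveries strictly before $T$, and redefine $e_{N+1}:=T$. Set $Z(t)=0$ for $t<e_1$, and $Z(t)=Z_n$ for $t\in[e_n,e_{n+1})$, $1\le n\le N$. All functions are considered on $(0,T)$, and $|\cdot|$ denotes Lebesgue measure.

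Before $e_1$, both ages equal $t$. For $t\in[e_n,e_{n+1})$, we have $\delta(t)=t-g_n$. No update arriving at or after $s_{n+1}$ is due by such a time $t$, so $\delta_\infty(t)\ge t-s_{n+1}$. Therefore
$$\delta(t)\le\delta_\infty(t)+Z(t)/k. \tag{11}$$

*Proof of (5).* For $n\le N$, Lemma 2(c) gives $Z_n\le b_j$ with $j=j(n)$. Since the $j$th delivered update is informative, $\delta_\infty(t)\ge t-g_j$ for $t<e_j$. Hence $b_j\le\sup_{t<T}\delta_\infty(t)$, and (11) gives (5).

*Proof of (4).* Call an interval $(x,y)\subset(0,T)$ *empty* if no update arrives after $x$ and is due before $y$. Each $(s_n,e_n)$ with $n\le N+1$ is empty. Let $L(t)$ be the supremum of the lengths of the empty intervals containing $t$. We claim that
$$|\{Z>z\}|\le|\{L>z\}|\qquad\text{for every }z>0. \tag{12}$$

Split the indices $n\le N$ with $Z_n>z$ into maximal runs of consecutive integers, and let $\{\ell,\dots,m\}$ be one run. Lemma 2(b) forces $j(\ell)=\ell$, so $b_\ell=Z_\ell>z$. The run contributes $e_{m+1}-e_\ell$ to the left side of (12). Associate with it the interval
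$$K=(g_\ell,\ e_{m+1}-z).$$
This interval has three properties.

- *It is long enough.* Its length is $e_{m+1}-e_\ell+b_\ell-z$, which exceeds $e_{m+1}-e_\ell$.
- *It lies in $\{L>z\}$, apart from finitely many points.* For $\ell\le n\le m$ and $j=j(n)$, Lemma 2 shows that $(s_n,s_{n+1})$ lies in the empty interval $(s_j,e_j)$, whose length is at least $b_j\ge Z_n>z$. This covers $K$ up to $s_{m+1}$. If $K$ extends beyond $s_{m+1}$, then the empty interval $(s_{m+1},e_{m+1})$ is longer than $z$ and covers the rest.
- *It is disjoint from the intervals of later runs.* If another run follows, then $b_{m+1}\le Z_{m+1}\le z$. So $K$ ends no later than $g_{m+1}$, before the next interval begins.

Summing over the runs proves (12).

Put $D_T(t)=\min(\phi(t),T)-t$. An empty interval containing $t$ cannot begin before $t-\delta_\infty(t)$ or end after $t+D_T(t)$. Thus
$$L\le\delta_\infty+D_T .$$
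By (1), the set $\{\delta_\infty>z\}$ is the translate of $\{D_T>z\}$ by $z$. So $\delta_\infty$ and $D_T$ have the same distribution on $(0,T)$.

Let $\kappa=1+2/k$. By (12), monotonicity and convexity,
$$\int_0^Tf\Big(\frac{\kappa Z}2\Big)\le\int_0^Tf\Big(\frac{\kappa L}2\Big)\le\frac12\int_0^Tf(\kappa\delta_\infty)+\frac12\int_0^Tf(\kappa D_T)=\int_0^Tf(\kappa\delta_\infty).$$
Finally, the right side of (11) is a convex combination of $\kappa\delta_\infty$ and $\kappa Z/2$, with weights $1/\kappa$ and $1-1/\kappa$. Hence
$$f(\delta)\le\frac1\kappa f(\kappa\delta_\infty)+\Big(1-\frac1\kappa\Big)f\Big(\frac{\kappa Z}2\Big).$$
Integrating over $(0,T)$ proves (4). ∎
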